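\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vio}{vio}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Evaluated CMI Bounds for Meta Learning Halfspaces:\\ Task Complexity and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear representation $\R^d\to\R^k$ shared by a population of halfspace classification tasks can be learned, without distributional assumptions, from only $k+2$ samples per task (Aliakbarpour et al., 2024).
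How many tasks this takes has remained open: the known upper bound is exponential in $k$, and it has no matching lower bound.
We determine the trade-off between the number $t$ of tasks and the number $n\ge k+2$ of samples per task.
Let $d\ge k+2$, $t\ge D=k(d-k)$, and $\Delta=(D/t)\log(et/D)$.
We show that the minimax error is of order $\Delta+(k/n)\Delta^{1/(k+1)}$.
This holds up to absolute constants if $n=O(k)$ or $t\ge D\min\{n,2^k\}$, and up to a factor $O(k)$ otherwise.
In particular, error $\varepsilon$ from $k+2$ samples per task takes $(d-k)\log(1/\varepsilon)(\Theta(1)/\varepsilon)^{k+1}$ tasks.
The upper bound is expressed through the evaluated conditional mutual information (e-CMI), as in Hellstr\"om and Durisi (2022), and it holds for every consistent meta learner.
We also show that improper meta learners cannot improve the exponent $k+1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

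In meta learning, data from earlier tasks is used to prepare for a task that has not yet been seen~\cite{baxter}.
A common way to prepare is to learn a representation $h$, on top of which each task later fits a simple head $f$.
The amount of data is then described by two numbers: the number $t$ of tasks, and the number $n$ of samples in each.
When every task is one user of a service, $t$ may be very large while $n$ is small, and one would like to know at what rate one resource can replace the other.

Aliakbarpour et al.~\cite{aliakbarpour} posed this question for distribution-free classification: given $n$, how many tasks are needed?
Their main example, which is also ours, has linear representations $\R^d\to\R^k$ and halfspace heads.
They identified $k+2$ as the smallest $n$ that permits learning in the realizable case, but the optimal number of tasks was left undetermined.
In this paper, we
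i)~use evaluated conditional mutual information (e-CMI) to bound the error of every consistent meta learner, and
ii)~prove lower bounds that match it, for each fixed $k$, in the joint dependence on $t$, $n$ and $d$, logarithms included.

\paragraph{Classical learning theory for shared representations.}
The bounds of~\cite{baxter,maurer,tripuraneni20} add a term for the complexity of the representations to a term for the complexity of the heads.
The second term decays with $n$ alone, so these bounds do not vanish when $n$ is fixed.
For linear regression, much sharper results are available under assumptions on the covariates and on the diversity of the tasks~\cite{du,tripuraneni21,thekumparampil}.
We make no assumption of either kind.

\paragraph{Meta learning with few samples per task.}
The learner of~\cite{aliakbarpour} outputs a representation under which every training set is linearly separable.
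With $n=k+2$, it was shown to reach error $\varepsilon$ from
\begin{equation}\label{eq:old}
t=dk^2\cdot O\bigl(\log(1/\varepsilon)/\varepsilon\bigr)^{k+2}
\end{equation}
tasks.
The proof compares the error of a representation with the probability that a small sample is not separable, and controls this probability by counting sign patterns of polynomials.
We keep both of these ideas.
The same work shows that $\tilde O(dk^2/\varepsilon^4)$ tasks suffice, even without realizability, when $n$ is of order $k\log(1/\varepsilon)/\varepsilon^2$.
Alon et al.~\cite{alon} study finite families of VC classes.
They prove an $O(1/t+\log(n)/n)$ bound for consistent learners and analyze the limits $t\to\infty$ and $n\to\infty$ separately.
To our knowledge, it was not known whether the exponential dependence in~\eqref{eq:old} is necessary, or what the optimal trade-off is when both $t$ and $n$ are finite.

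\paragraph{Information-theoretic analysis of meta learning.}
Steinke and Zakynthinou~\cite{steinke} hide the training set in a supersample and bound generalization by the information that the learner reveals about which samples were used.
In the evaluated version, only the losses on the supersample count as revealed.
This framework was extended to meta learning in~\cite{rezazadeh}, and its evaluated version by Hellstr\"om and Durisi~\cite{hellstrom}.
Our upper bound parallels the two-step derivation of~\cite{hellstrom}, which passes through the \emph{training loss on unobserved tasks}.
An environment-level step bounds this auxiliary loss by an e-CMI, which is in turn at most the logarithm of the number of loss patterns.
A task-level step then leads from the auxiliary loss to the population loss.

\paragraph{Contributions.}
In Section~\ref{sec:bounds}, we give a two-step bound whose task-level step vanishes together with the auxiliary loss (Theorem~\ref{thm:binomial}).
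Applying it at geometrically spaced sample sizes gives an explicit e-CMI bound for any class of representations (Theorem~\ref{thm:explicit}).
In Section~\ref{sec:minimax}, we specialize to linear representations (Corollary~\ref{cor:linear}) and prove our main result, a matching minimax lower bound (Theorem~\ref{thm:lower}).
Together, they show that the number of tasks needed for error $\varepsilon$ is
\begin{equation}\label{eq:tasks}
(d-k)\log\frac1\varepsilon\,\biggl(\frac1\varepsilon+\Bigl(\frac{k}{n\varepsilon}\Bigr)^{k+1}\biggr)
\end{equation}
up to a factor $C^k$ (Corollary~\ref{cor:tight}).
Thus, at $n=k+2$, the exponent in~\eqref{eq:old} drops to $k+1$, exactly one logarithm remains, and the exponential dependence on $k$ is unavoidable.
In Section~\ref{sec:improper}, we show that the exponent $k+1$ persists for learners that need not output a representation at all (Theorem~\ref{thm:improper}).

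\section{Problem Setup and Notation}\label{sec:setup}

A \emph{task} is a distribution $P$ on $\mathcal X\times\{\pm1\}$, and an \emph{environment} $Q$ is a distribution over tasks.
Let $\mathcal H$ be a class of representations $h:\mathcal X\to\R^k$.
The heads are the halfspaces $f(u)=\sign(b+\ip au)$, where $\sign(0)=1$.
As in~\cite{baxter,aliakbarpour,alon}, a representation is judged by the best head that can be placed on it:
\[
\err_P(h)=\inf_f P\{f(h(x))\ne y\},\qquad L_Q(h)=\E_{P\sim Q}[\err_P(h)].
\]
Throughout, $Q$ is \emph{realizable}, meaning that $L_Q(h^*)=0$ for some $h^*\in\mathcal H$.

A \emph{data set} is obtained by drawing $P\sim Q$ and then $n$ independent samples from $P$.
The meta learner, which may be randomized, maps $t$ independent data sets to some $\hat h\in\mathcal H$.
A finite sample is \emph{separable under $h$} if $f\circ h$ labels it correctly for some head $f$.
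By slightly increasing $b$, the separation can always be made strict.
The meta learner is \emph{consistent} if each of its $t$ data sets is almost surely separable under $\hat h$.
Realizability ensures that such a choice of $\hat h$ is available.

The meta-supersample $Z=(Z^{i,s})_{i\in[t],s\in\{0,1\}}$ consists of $2t$ independent data sets.
The membership vector $S$ is uniform on $\{0,1\}^t$ and independent of $Z$, and the meta learner receives $(Z^{i,S_i})_{i\in[t]}$.
For $m\le n$, let $\lambda_m^{i,s}$ be $1$ if the first $m$ samples of $Z^{i,s}$ are not separable under $\hat h$, and $0$ otherwise.
The \emph{e-CMI at scale $m$} is
\[
I_m=I(\lambda_m;S\mid Z),\qquad \lambda_m=(\lambda_m^{i,s})_{i,s}.
\]

In the \emph{linear setting}, $\mathcal X=\R^d$ with $d>k$, and $\mathcal H$ consists of the linear maps to $\R^k$.
Errors and separability depend only on the row space of the map, and enlarging this space cannot hurt either.
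We therefore identify $\mathcal H$ with the Grassmannian of $k$-dimensional subspaces $V\subset\R^d$.
The minimax error is
\[
\varepsilon^*(t,n)=\inf_{\text{meta learners}}\ \sup_{\text{realizable }Q}\ \E[L_Q(\hat V)].
\]
We write
\[
K=k+1,\qquad q=d-k,\qquad D=kq,\qquad \Delta=\frac Dt\log\frac{et}D .
\]
For $t\ge D$, we have $D/t\le\Delta\le1$.
Logarithms are natural, $c$ and $C$ denote positive absolute constants, and all maps are assumed to be measurable.

\section{Generalization Bounds for Consistent Meta Learners with e-CMI}\label{sec:bounds}

The results of this section hold for every class $\mathcal H$.
All proofs are deferred to the appendices.

\subsection{A Two-step Bound}

Our auxiliary loss is the probability that the first $m$ samples of an unobserved task are not separable under $\hat h$.
The environment-level step bounds it from above by the e-CMI.
The task-level step bounds it from below by a binomial tail,
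\[
\varphi_m(\alpha)=\Pr[\Bin(m-1,\alpha)\ge K].
\]

\begin{thm}[Two-step binomial bound]\label{thm:binomial}
For every consistent meta learner and every $k+2\le m\le n$,
\[
\E\bigl[\varphi_m(\err_P(\hat h))\bigr]\le\frac{I_m}{t\log2},
\]
where $P\sim Q$ is independent of $\hat h$.
\end{thm}

In~\cite{hellstrom}, the population loss is that of a head trained on $n$ samples, so the task-level step has a cost that does not decay with $t$.
Here, only the representation is being judged.
Since $\varphi_m(\alpha)>0$ for every $\alpha>0$, the error tends to zero with $I_m/t$, even at $m=k+2$.

\subsection{An Explicit Bound}

An error of size $\alpha$ becomes visible after about $K/\alpha$ samples.
Large errors can therefore be charged to the e-CMI at small scales, where there are fewer loss patterns.

\begin{thm}[Multiscale bound]\label{thm:explicit}
Let $n\ge k+2$, let $m_j=2^jK+1$, and let $J\ge0$ be the largest integer with $m_J\le n$.
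Every consistent meta learner satisfies
\begin{equation}\label{eq:explicit}
\E[L_Q(\hat h)]\le\frac{2K}{n-1}\Bigl(\frac{3I_n}{t}\Bigr)^{1/K}+\frac3t\sum_{j=1}^J2^{-j}I_{m_j}.
\end{equation}
\end{thm}

If $\mathcal H$ is finite, then $I_m\le\log|\mathcal H|$ for all $m$, which gives the following.

\begin{cor}\label{cor:finite}
For finite $\mathcal H$ and $n\ge k+2$, every consistent meta learner satisfies
\[
\E[L_Q(\hat h)]\le\frac{2K}{n-1}\Bigl(\frac{3\log|\mathcal H|}{t}\Bigr)^{1/K}+\frac{3\log|\mathcal H|}{t}.
\]
\end{cor}

For halfspace heads, this replaces the term $\log(n)/n$ in~\cite[Thm.~1]{alon} by $1/(nt^{1/K})$.

\section{Optimality of the Bounds}\label{sec:optimality}

From now on, we work in the linear setting.

\subsection{Minimax Bounds}\label{sec:minimax}

Counting the values that $\lambda_m$ can take given $Z$ turns~\eqref{eq:explicit} into a distribution-free bound.

\begin{cor}\label{cor:linear}
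Let $n\ge k+2$ and $t\ge D$. Every consistent meta learner satisfies
\[
\E[L_Q(\hat V)]\le C\Bigl(\Delta+\frac kn\,\Delta^{1/(k+1)}+\frac{kD}t\Bigr).
\]
\end{cor}

A meta learner can use more than separability.
For Gaussian covariates, for instance, low-order moments already carry information about the subspace~\cite{tripuraneni21}.
Our main result shows that, in the worst case, no such information improves on the first two terms.

\begin{thm}[Minimax lower bound]\label{thm:lower}
Let $d\ge k+2$, $n\ge k+2$ and $t\ge D$. Then,
\[
\varepsilon^*(t,n)\ge c\Bigl(\Delta+\frac kn\,\Delta^{1/(k+1)}\Bigr).
\]
\end{thm}

For the second term, we build tasks that contain many rare groups of points, one for each candidate value of a parameter of the subspace.
Each group has a hidden sign, which decides whether the group is separable under its own candidate.
The sign is masked by a random vector in $\R^k$ that is drawn afresh for each group in each task.
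As in threshold secret sharing~\cite{shamir}, any $k$ points of the group reveal almost nothing about the sign.
A task is therefore informative only if $k+1$ of its samples fall in the group of the true candidate, and even then it reveals only one sign.
Additional tasks penalize every subspace that is far from all candidates.

\begin{cor}\label{cor:tight}
Let $d\ge k+2$ and $n\ge k+2$.
\begin{enumerate}
\item[(i)] If $t\ge D\min\{n,2^k\}$, or if $n\le3k$ and $t\ge D$, then $\varepsilon^*(t,n)$ equals $\Delta+(k/n)\Delta^{1/(k+1)}$ up to absolute constant factors.
For all other $t\ge D$, this holds up to a factor $Ck$.
\item[(ii)] For $\varepsilon\le c$, the least $t$ with $\varepsilon^*(t,n)\le\varepsilon$ is within a factor $C^k$ of~\eqref{eq:tasks}.
\end{enumerate}
\end{cor}

As long as the second term dominates, the error depends on the data essentially through $t\,n^{k+1}$.
Multiplying $n$ by a large factor $s$ is then worth as much as multiplying $t$ by about $s^{k+1}$.
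The guarantees in~\cite{aliakbarpour} are stated in probability rather than on average.
At a suitable constant confidence level this makes no difference: Markov's inequality applies to Corollary~\ref{cor:linear}, and Lemma~\ref{lem:fano} gives the lower bound with probability $1/3$.

\subsection{Improper Meta Learners}\label{sec:improper}

Theorem~\ref{thm:lower} uses the fact that $\hat V$ has dimension $k$.
One might hope to avoid the exponential cost with a wider or nonlinear representation, or by keeping all of the meta-training data until the new task arrives.
To cover these options, let an \emph{improper meta learner} be any map from $t$ data sets and $n_0$ samples of a new task $P\sim Q$ to a classifier $\hat y:\R^d\to\{\pm1\}$.

\begin{thm}[Improper lower bound]\label{thm:improper}
Let $d>k$, $n\ge k+2$ and $t,n_0\ge1$.
For every improper meta learner, there is a realizable environment such that
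\[
\E\bigl[P\{\hat y(x)\ne y\}\bigr]\ge c\min\biggl\{1,\ \frac{d-k}{n_0},\ \frac kn\Bigl(\frac{d-k}{t}\Bigr)^{1/(k+1)}\biggr\}.
\]
\end{thm}

Hence, a small error $\varepsilon$ requires either $t\ge(d-k)(ck/(n\varepsilon))^{k+1}$ or $n_0\ge c(d-k)/\varepsilon$.
For $d\ge2k$, the latter is the order of the sample complexity of learning the new task with no meta-training.

\section{Conclusions}\label{sec:conclusions}

We determined the rate at which tasks can replace samples when a linear representation for halfspaces is learned without distributional assumptions.
An environment-level e-CMI bound, combined with a sharp task-level inequality, gives the rate $\Delta+(k/n)\Delta^{1/(k+1)}$ for each fixed $k$, and no meta learner does better.
Three limitations remain.
First, when $n\gg k$ and $t<D\min\{n,2^k\}$, we do not know whether the term $kD/t$ in Corollary~\ref{cor:linear} is necessary.
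Second, we do not address the computational cost of finding a consistent representation.
Third, our hard environments have very small margins, and a margin assumption may lead to a different trade-off.

\appendix

\section{Proofs}\label{app:proofs}

Section~\ref{app:lemmas} collects the tools that we need.
Section~\ref{app:upper} proves the results of Section~\ref{sec:bounds}, and Section~\ref{app:minimax} those of Section~\ref{sec:minimax}.

\paragraph{Notation summary.}
Recall that $K=k+1$, $q=d-k$ and $D=kq$.
Standard basis vectors are denoted by $\be_i$, and $\|\cdot\|$ is the Euclidean or operator norm.
We write $\mathcal G$ for the uniform distribution on the ball of radius $1/4$ around $\be_1$ in $\R^k$.
For $t\ge D$, let $\psi=\log(et/D)\ge1$, so that $\Delta=D\psi/t$.
Since $e^{\psi/2-1}\ge\psi/2$, we have $2/\Delta=2e^{\psi-1}/\psi\ge e^{\psi/2}$, that is,
\begin{equation}\label{eq:psi}
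\log(2/\Delta)\ge\psi/2 .
\end{equation}

\subsection{Useful Lemmas}\label{app:lemmas}

The first two lemmas are quoted from the literature.

\begin{lem}[Upper bound theorem for convex sets~\cite{kalai,eckhoff}]\label{lem:kalai}
Let $0\le r\le N$, and consider $N$ convex sets in $\R^k$, no $k+r+1$ of which have a common point.
For every $s\ge1$, the number of $s$-element subfamilies with a common point is at most $\sum_{i=0}^k\binom{N-r}{i}\binom{r}{s-i}$.
\end{lem}

\begin{lem}[Sign patterns~\cite{warren,goldberg}]\label{lem:warren}
A list of $N\ge D$ polynomials of degree at most $k$ in $D$ real variables takes at most $(8ekN/D)^D$ sign patterns in $\{-1,0,1\}^N$.
\end{lem}

Our task-level inequality is a limiting form of Lemma~\ref{lem:kalai}.
For random labels on points in general position, it holds with equality by Wendel's formula~\cite{wendel}.
Closely related bounds appear in scenario optimization~\cite{campi,calafiore} and in the study of random convex hulls~\cite{hayakawa}.

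\begin{lem}[Probability of nonseparability]\label{lem:task}
Let $\err_P(h)=\alpha$ and $m\ge k+2$.
With probability at least $\varphi_m(\alpha)$, a sample of $m$ independent points from $P$ is not separable under $h$.
\end{lem}
\begin{proof}
Assume that $\alpha>0$, and fix $0<\alpha'<\alpha$.
Map each $(x,y)$ to $z=y\,(1,h(x))\in\R^K$.
A sample is separable if and only if some $v$ satisfies $\ip{z}{v}>0$ for all of its points.
Condition on the first point $z_1$.
Each $z$ defines a convex subset $C_z=\{v:\ip{z_1}v=1,\ \ip zv>0\}$ of a fixed $k$-dimensional affine space.
The sample is separable if and only if the sets of its other $m-1$ points intersect.

Generate these $m-1$ points by drawing an in-task supersample of $N$ independent points and selecting a uniformly random subset.
Every $v$ satisfies $P\{\ip zv>0\}\le1-\alpha$.
By the uniform law of large numbers for halfspaces, with probability $1-o(1)$ as $N\to\infty$, no point lies in more than $r=\lceil(1-\alpha')N\rceil$ of the $N$ sets.
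On this event, Lemma~\ref{lem:kalai} bounds the probability of selecting an intersecting subfamily by
\[
\sum_{i=0}^k\binom{N-r}{i}\binom{r}{m-1-i}\Big/\binom N{m-1}\ \longrightarrow\ \Pr[\Bin(m-1,\alpha')\le k].
\]
It remains to let $\alpha'\to\alpha$.
\end{proof}

\begin{lem}[Binomial tail]\label{lem:tail}
For $m\ge k+2$, we have $\varphi_m(\alpha)\ge\frac12\min\{1,(m-1)\alpha/K\}^K$.
\end{lem}
\begin{proof}
Let $\alpha_0=K/(m-1)\le1$.
A binomial distribution with integer mean has that mean as its median~\cite{kaas}, so $\varphi_m(\alpha)\ge1/2$ for $\alpha\ge\alpha_0$.
For $\alpha<\alpha_0$, generate $\Bin(m-1,\alpha)$ by retaining each success of $\Bin(m-1,\alpha_0)$ with probability $\alpha/\alpha_0$.
With probability at least $1/2$, there are at least $K$ successes, and the first $K$ are then all retained with probability $(\alpha/\alpha_0)^K$.
\end{proof}

\begin{lem}[Masking]\label{lem:mask}
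Let $g\sim\mathcal G$, and let $\Xi\in\R^{s\times k}$ have rank $s$.
If $\Xi_\eta\to\Xi$ and $o_\eta\to0$ as $\eta\to0$, then the law of $\Xi_\eta g+o_\eta$ converges to that of $\Xi g$ in total variation.
\end{lem}
\begin{proof}
By appending $k-s$ fixed rows, we may assume that $\Xi$ is invertible.
If $g$ has density $p$, then $\Xi_\eta g+o_\eta$ has density $p(\Xi_\eta^{-1}(\cdot-o_\eta))/|\det\Xi_\eta|$.
This converges in $L^1$ when $p$ is continuous with compact support, and hence, by approximation, for every $p\in L^1$.
\end{proof}

\begin{lem}[Blockwise Fano inequality]\label{lem:fano}
Let $R\ge16$ and $B\ge1$ be integers, and let $\gamma>0$.
For $r\in[B]$ and $j\in[R]$, let $Q_{r,j}$ be an environment, and let $W_{r,j}$ be the law of one data set drawn from it.
Assume that
\begin{enumerate}
\item[(a)] $Q_\theta=B^{-1}\sum_rQ_{r,\theta_r}$ is realizable for every $\theta\in[R]^B$;
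\item[(b)] for every $r$, there is a law $W_{r,0}$ with $\KL(W_{r,j}\,\|\,W_{r,0})\le B\log(R)/(4t)$ for all $j$;
\item[(c)] for every $r$ and $V$, at most one $j$ satisfies $L_{Q_{r,j}}(V)<\gamma$.
\end{enumerate}
Then, $\varepsilon^*(t,n)\ge\gamma/2$.
Moreover, for every meta learner, there is a $\theta$ for which $L_{Q_\theta}(\hat V)\ge\gamma/4$ with probability at least $1/3$.
\end{lem}
\begin{proof}
Let $\theta$ be uniform.
Fix $r$ and condition on the other coordinates of $\theta$.
One data set has law $B^{-1}\sum_{r'}W_{r',\theta_{r'}}$.
Replacing the $r$th summand by $W_{r,0}$ gives a reference law that does not depend on $\theta_r$.
By convexity and~(b), the divergence from this reference is at most $\log(R)/(4t)$.
Hence, the mutual information between $\theta_r$ and the $t$ data sets is at most $\log(R)/4$.

Let $\hat\theta_r$ be the exceptional index of $\hat V$ in~(c), or $1$ if there is none.
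By Fano's inequality, $\Pr[\hat\theta_r\ne\theta_r]\ge1-1/4-\log2/\log R\ge1/2$.
The fraction $F$ of blocks with $\hat\theta_r\ne\theta_r$ thus satisfies $\E[F]\ge1/2$, and so $\Pr[F\ge1/4]\ge1/3$.
Both claims follow because $L_{Q_\theta}(\hat V)\ge\gamma F$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bounds}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:binomial}]
The environment-level step is the interpolation bound of~\cite{steinke}, applied to tasks as in~\cite{hellstrom}.
By consistency, $\lambda_m^{i,S_i}=0$.
Therefore, $S_i$ can be read off from $\lambda_m$ whenever the pair $(\lambda_m^{i,0},\lambda_m^{i,1})$ is nonzero, and
\[
I_m=t\log2-H(S\mid\lambda_m,Z)\ge\sum_{i=1}^t\bigl(\log2-H(S_i\mid\lambda_m,Z)\bigr)\ge\log2\sum_{i=1}^t\Pr\bigl[\lambda_m^{i,1-S_i}=1\bigr].
\]
For the task-level step, note that $Z^{i,1-S_i}$ and its task are independent of $\hat h$.
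By Lemma~\ref{lem:task}, each probability in the last sum is at least $\E[\varphi_m(\err_P(\hat h))]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $\alpha=\err_P(\hat h)$ and $\alpha_0=K/(n-1)$.
The choice of $J$ gives $2^{-J}\le2\alpha_0$, so
\begin{equation}\label{eq:dyadic}
\alpha\le\min\{\alpha,2^{-J}\}+\sum_{j=1}^J2^{-j}\mathbf 1\{\alpha\ge2^{-j}\}
\le2\alpha_0\min\{1,\alpha/\alpha_0\}+\sum_{j=1}^J2^{-j}\mathbf 1\{\alpha\ge2^{-j}\}.
\end{equation}
Since $2/\log2\le3$, Theorem~\ref{thm:binomial} and Lemma~\ref{lem:tail} give
$\E[\min\{1,(m-1)\alpha/K\}^K]\le3I_m/t$.
With $m=n$, Jensen's inequality yields $\E[\min\{1,\alpha/\alpha_0\}]\le(3I_n/t)^{1/K}$.
With $m=m_j$, we get $\Pr[\alpha\ge2^{-j}]\le3I_{m_j}/t$.
Taking expectations in~\eqref{eq:dyadic} completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:minimax}}\label{app:minimax}

For $M\in\R^{q\times k}$, we call $V_M=\{(a,Ma):a\in\R^k\}$ a \emph{graph}.
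The graphs form an open subset of the Grassmannian, on which $M$ is a continuous coordinate.

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Fix $Z$ and $m\ge k+2$.
Every subspace is a graph over one of the $\binom dk$ sets of $k$ coordinates, and
$\log\binom dk\le\min\{k,q\}\log d\le2D\log(d)/d\le D$.
In one such chart, the representation is $h_M(x',x'')=x'+M^\top x''$.
For each data set, form the $K\times m$ matrix with columns $y_j(1,h_M(x_j))$.

By Gordan's theorem, the sample is not separable if and only if these columns have a nonzero nonnegative linear dependence.
A dependence of minimal support involves $s+1$ columns of rank $s$, and by Cramer's rule its coefficients are proportional to signed $s\times s$ minors.
Hence, the signs of all minors determine separability.
There are at most $\binom{m+K}K\le(2em/K)^K$ minors for each of the $2t$ data sets, and each has degree at most $k$ in the $D$ entries of $M$.
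By Lemma~\ref{lem:warren},
\begin{equation}\label{eq:count}
I_m\le H(\lambda_m\mid Z)\le D\Bigl(1+\log(16k)+\psi+K\log\frac{2em}K\Bigr)\le D\Bigl(\psi+4K+K\log\frac mK\Bigr).
\end{equation}

Since $\log(m_j/K)\le j+1$, the second term in~\eqref{eq:explicit} is at most $3\Delta+21KD/t$.
For the first term, there are two cases.
If $n/K\le t/D$, then~\eqref{eq:count} gives $I_n/t\le(1+5K)\Delta$, and the term is at most $C(k/n)\Delta^{1/K}$.
Otherwise, $I_n\le t\log2$ shows that it is at most $CK/n\le CD/t\le C\Delta$.
\end{proof}

For the lower bounds, it is convenient to describe samples as linear constraints.
A vector $v=(b,a,w)\in\R\times\R^k\times\R^q$ defines the classifier $x\mapsto\sign(b+\ip{(a,w)}x)$.
The classifiers available under $V$ are those with $v\in\bar V=\R\times V$, and each of them is given by a unit vector.
A vector $z=(z_0,z')\in\R\times\R^d$ with $z_0\ne0$ encodes the sample
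\begin{equation}\label{eq:encode}
(x,y)=(z'/z_0,\ \sign z_0).
\end{equation}
This sample is classified correctly if $\ip zv>0$, and incorrectly if $\ip zv<0$.
For any distribution $\mu$ on $\R^{1+d}$, let
\[
\vio(\mu,V)=\inf_{v\in\bar V,\ \|v\|=1}\mu\{z:\ip zv<0\}.
\]
If $\mu\{z_0=0\}=0$, then $\mu$ encodes a task, and $\err_\mu(V)\ge\vio(\mu,V)$.

We first design some tasks with ties allowed, and then perturb them.
A \emph{template} is a distribution $\mu$ on $\R^{1+d}$ together with a vector $\ell\in\R^{1+d}$.
A subspace $V$ \emph{passes} the template if some $v\in\bar V$ satisfies $\ip\ell v>0$ and $\ip zv\ge0$ for $\mu$-almost all $z$.
For $\tau>0$, let $\mu^\tau$ be the law of $z+\tau\ell+(\tau^2U,0,0)$, where $z\sim\mu$ and $U$ is independent and uniform on $[-1,1]$.
This law always encodes a task.

\begin{lem}[Perturbation]\label{lem:perturb}
\begin{enumerate}
\item[(i)] If $V$ passes a template, then $\err_{\mu^\tau}(V)=0$ for all small enough $\tau$.
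\item[(ii)] Consider finitely many templates $\mu_i$ with weights $\omega_i\ge0$.
If $\sum_i\omega_i\vio(\mu_i,V)>\gamma$ for all $V$ in a closed set $\mathcal C$, then, for all small enough $\tau$, we have $\sum_i\omega_i\err_{\mu_i^\tau}(V)>\gamma$ for all $V\in\mathcal C$.
\end{enumerate}
\end{lem}
\begin{proof}
For~(i), the inner product of the passing vector $v$ with a perturbed sample is at least $\tau\ip\ell v-\tau^2|b|$, which is positive for small $\tau$.
If~(ii) fails, there are $\tau_s\to0$, $V_s\in\mathcal C$ and unit vectors $v_{i,s}\in\bar V_s$ with
$\sum_i\omega_i\mu_i^{\tau_s}\{\ip z{v_{i,s}}<0\}\le\gamma+1/s$.
By compactness, along a subsequence, $V_s\to V\in\mathcal C$ and $v_{i,s}\to v_i\in\bar V$.
Fatou's lemma gives $\sum_i\omega_i\mu_i\{\ip z{v_i}<0\}\le\gamma$, a contradiction.
\end{proof}

\begin{lem}[Probes and guards]\label{lem:templates}
\begin{enumerate}
\item[(i)] Let $a\in\R^k$ be a unit vector and $p\in\R^q$.
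Let $T$ be either $[c_1,c_2]$ with $c_1\le c_2$, or $\R\setminus(c_1,c_2)$ with $c_1<c_2$.
There is a template, the \emph{probe} $(a,p,T)$, such that $V_M$ passes it if $p^\top Ma\in T$, and $\vio(\mu,V_M)\ge1/4$ otherwise.
\item[(ii)] For every $A>0$, there are $2k$ templates, the \emph{guards}, such that every $V_M$ with $\|M\|\le A$ passes all of them, and the average of $\vio(\mu,V)$ over the guards exceeds $1/8$ whenever $V$ is not a graph.
\end{enumerate}
\end{lem}
\begin{proof}
Let $E_a=\{0\}\times\R a\times\R^q$, and let $\nu_a$ be uniform on the unit sphere of $E_a^\perp$.
For $v\notin E_a$, we have $\nu_a\{\ip zv<0\}=1/2$.
Every template below gives weight $1/2$ to $\nu_a$, so each $v\notin E_a$ violates mass at least $1/4$.
It remains to consider $v\in E_a$.

(i) The nonzero vectors of $\bar V_M\cap E_a$ are $v=s\,(0,a,Ma)$ with $s\ne0$.
Let $z_i=(0,-c_ia,p)$ for $i=1,2$, so that $\ip{z_i}v=s\,(p^\top Ma-c_i)$.
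If $T=[c_1,c_2]$, put mass $1/4$ on each of $z_1$ and $-z_2$, and let $\ell=(0,a,0)$.
If $T=\R\setminus(c_1,c_2)$, put mass $1/4$ on each of $z_1$ and $z_2$, and let $\ell=z_1+z_2$.
When $p^\top Ma\in T$, one of the choices $s=\pm1$ shows that $V_M$ passes.
When $p^\top Ma\notin T$, the inner products of $v$ with the two atoms have a negative product, so one of them is negative.

(ii) Choose $2k$ unit vectors in $\R^k$, any $k$ of which are linearly independent.
For each such $a$, give weight $1/2$ to the law of $(0,Aa,\zeta)$, where $\zeta$ is uniform on the unit sphere of $\R^q$, and let $\ell=(0,a,0)$.
If $\|M\|\le A$, then $v=(0,a,Ma)$ shows that $V_M$ passes.
If $V$ is not a graph, its projection to $\R^k$ is a proper subspace, which misses at least $k+1$ of the chosen vectors.
For each missed $a$, every nonzero $v\in\bar V\cap E_a$ has the form $(0,0,w)$, and it violates mass $1/4$.
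\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:fano} once for each term.
In both constructions, there are finitely many candidate matrices, and $A$ is an upper bound on their norms.

\medskip\noindent\textbf{The term $\Delta$.}
This part is a version of the coupon-collector obstruction to proper learning; see~\cite{bousquet}.
Let $R=\lceil16/\Delta\rceil\le17/\Delta$.
The $B=D$ blocks are the entries of a $q\times k$ matrix, and $\theta\in[R]^{q\times k}$ corresponds to the graph $V_\theta$.
Let $T_0=[1,R]$ and $T_i=\R\setminus(i-1,i+1)$ for $i\in[R]$.
No real number belongs to all of these sets, whereas $j\in[R]$ belongs to all of them except $T_j$.

Fix a block $r=(r_1,r_2)$, and let $\mu_i$ be the probe $(\be_{r_2},\be_{r_1},T_i)$.
With probability $1/2$, the environment $Q_{r,j}$ draws a uniformly random perturbed guard.
Otherwise, it draws $\mu_i^\tau$ with $i$ uniform on $\{0,\dots,R\}\setminus\{j\}$.
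Since $V_\theta$ passes every template used by $Q_\theta$, condition~(a) holds for small $\tau$.

For~(b), define $W_{r,0}$ by letting $i$ be uniform on all of $\{0,\dots,R\}$.
By data processing, the divergence is at most $\frac12\log(1+1/R)\le1/(2R)$.
By~\eqref{eq:psi}, $R\log R\ge8\psi/\Delta=8t/D$, which gives~(b).

For~(c), Lemma~\ref{lem:templates} shows that, for every $V$, the average violation of the guards plus $\sum_{i=0}^R\vio(\mu_i,V)$ exceeds $1/8$.
By Lemma~\ref{lem:perturb}, the same holds for the errors on the perturbed tasks.
If $j\ne j'$, each probe is used by at least one of $Q_{r,j}$ and $Q_{r,j'}$, so
$L_{Q_{r,j}}(V)+L_{Q_{r,j'}}(V)>1/(16R)$.
Thus, (c) holds with $\gamma=1/(32R)$, and $\varepsilon^*(t,n)\ge\Delta/1088$.

\medskip\noindent\textbf{The term $(k/n)\Delta^{1/K}$.}
Let
\[
B=\lfloor q/2\rfloor\ge\frac D{3k},\qquad R=\bigl\lceil16\Delta^{-1/(2K)}\bigr\rceil,\qquad\beta=\frac{K}{1000\,n}\,\Delta^{1/K}.
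\]
Then $\beta R^2\le17^2/1000<1/3$.
For $\theta\in[R]^B$, let $M(\theta)$ have rows $2r-1$ and $2r$ equal to $\theta_r\be_1^\top$ and $\theta_r^2\be_1^\top$, with a final zero row if $q$ is odd.
We will choose three small parameters $\eta\in(0,1/4)$, $\kappa$ and $\tau$, in this order.
Fix a block $r$.
The environment $Q_{r,j}$ draws an \emph{auxiliary task} or a \emph{main task}, each with probability $1/2$.

\emph{Step 1: auxiliary tasks.}
These do not depend on $j$.
Choose one of the following three families uniformly, choose a template uniformly from it, and perturb it.
\begin{itemize}
\item The guards.
\item The probes $(a,p,\{0\})$, where $p\in\{\be_{2r-1},\be_{2r}\}$ and $a$ ranges over a list of $2k$ unit vectors in $\be_1^\perp\subset\R^k$, any $k-1$ of which span $\be_1^\perp$.
If $k=1$, use the guards again instead.
\item For each $s\in\{0,\dots,R\}$, with $c_{s,i}=i+si^2$, the $R$ probes $(\be_1,\be_{2r-1}+s\be_{2r},T)$ with $T=[c_{s,1},c_{s,R}]$ or $T=\R\setminus(c_{s,i},c_{s,i+1})$ for $i\in[R-1]$.
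\end{itemize}
Every $V_{M(\theta)}$ passes all of these templates.
Let $\mathcal Z_r$ be the set of graphs whose rows $2r-1$ and $2r$ equal $i\be_1^\top$ and $i^2\be_1^\top$ for some $i\in[R]$.
We claim that
\begin{equation}\label{eq:aux}
\text{the expected value of }\vio(\mu,V)\text{ over these templates exceeds }\frac1{13R^2}\text{ for all }V\notin\mathcal Z_r.
\end{equation}
If $V$ is not a graph, the first family contributes at least $1/24$.
If $V$ is a graph and one of the two rows is not a multiple of $\be_1^\top$, then that row is orthogonal to at most $k-2$ of the listed vectors, and the second family contributes at least $1/48$.

Suppose finally that the rows are $x_1\be_1^\top$ and $x_2\be_1^\top$.
If every probe in the third family had $p^\top Ma\in T$, then for each of the $R+1$ values of $s$ there would be an $i\in[R]$ with $x_1+sx_2=i+si^2$.
As in R\'enyi's argument on projections of finite sets~\cite{renyi}, two values of $s$ would share the same $i$, which forces $(x_1,x_2)=(i,i^2)$ and $V\in\mathcal Z_r$.
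Hence, the third family contributes at least $1/(12R(R+1))>1/(13R^2)$.
This proves~\eqref{eq:aux}.

\emph{Step 2: main tasks.}
For $i\in[R]$, let $u_i=(0,\ i^2\be_1,\ \be_{2r}-2i\be_{2r-1})$.
On a graph,
\[
\ip{u_i}{(b,a,Ma)}=\ip{\rho_i(M)}a,\qquad\rho_i(M)=i^2\be_1+M^\top(\be_{2r}-2i\be_{2r-1}),
\]
and $\rho_i(M(\theta))=(\theta_r-i)^2\be_1$.
To draw a main task of $Q_{r,j}$, draw independent masks $g_1,\dots,g_R\sim\mathcal G$ and independent uniform signs $\sigma_i$ for $i\ne j$, and set $\sigma_j=1$.
A sample from this task is $z=(1,0,0)$, which encodes the origin with label $1$, with probability $1-R\beta\ge1/2$.
For each $i\in[R]$, with probability $\beta$, it belongs to \emph{group $i$} and equals
\[
z=u_i+\bigl(\sigma_i\eta-\ip\xi{g_i},\ \xi,\ 0\bigr),
\]
where $\xi$ is a fresh uniform point on the unit sphere of $\R^k$.
The first coordinate of $z$ is almost surely nonzero: $\ip\xi{g_i}$ has no atoms if $k\ge2$, and $|\ip\xi{g_i}|\ge3/4$ if $k=1$.

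\emph{Step 3: condition (a).}
Let $\theta_r=j$ and $v=(1,g_j,M(\theta)g_j)$.
The origin is classified correctly, and a sample in group $i$ satisfies
\[
\ip zv=(j-i)^2\ip{\be_1}{g_j}+\sigma_i\eta+\ip\xi{g_j-g_i}.
\]
This equals $\eta>0$ if $i=j$, and it is at least $3/4-\eta-1/2>0$ otherwise.
Together with Lemma~\ref{lem:perturb}(i), this shows that $V_{M(\theta)}$ realizes $Q_\theta$ for small $\tau$.

\emph{Step 4: condition (b).}
Define $W_{r,0}$ by making all $R$ signs uniform.
Let $W_+$ and $W_-$ be the laws of a data set from a main task with $\sigma_j=1$ and $\sigma_j=-1$, respectively, the other signs being uniform.
By convexity,
\[
\KL(W_{r,j}\,\|\,W_{r,0})\le\tfrac12\KL\bigl(W_+\,\big\|\,\tfrac12(W_++W_-)\bigr)\le\tfrac12\TV(W_+,W_-).
\]
The last step holds because densities $p_\pm$ satisfy $p_+\log\frac{2p_+}{p_++p_-}\le p_+\frac{p_+-p_-}{p_++p_-}\le\max\{p_+-p_-,0\}$.

Condition on the groups of the $n$ samples, on their vectors $\xi$, and on $(g_i,\sigma_i)_{i\ne j}$.
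These have the same law under $W_+$ and $W_-$.
The data set is then a function of $\sigma_j\eta\mathbf 1-\Xi g_j$, where the rows of $\Xi$ are the vectors $\xi$ of the samples in group $j$.
If there are at most $k$ such samples, $\Xi$ almost surely has full row rank, and by Lemma~\ref{lem:mask} the conditional total variation distance tends to zero with $\eta$.
The probability of at least $K$ such samples is at most $\binom nK\beta^K\le(en\beta/K)^K$.
By dominated convergence, we can fix $\eta$ so that $\TV(W_+,W_-)\le2(en\beta/K)^K$ for all $r$ and $j$.
By~\eqref{eq:psi}, $\log R\ge\log(2/\Delta)/(2K)\ge\psi/(4K)$.
Therefore,
\[
\KL(W_{r,j}\,\|\,W_{r,0})\le\Bigl(\frac e{1000}\Bigr)^K\Delta\le\frac\Delta{48kK}\le\frac{B\log R}{4t}.
\]

\emph{Step 5: condition (c).}
Fix $0<\kappa\le\eta/2$ such that $\Pr[\ip\xi{\be_1}<-\kappa]\ge1/3$.
The set
\[
\mathcal U_r=\{V_M:\|\rho_i(M)\|<\kappa\text{ for some }i\in[R]\}
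\]
is open and contains $\mathcal Z_r$.
By~\eqref{eq:aux} and Lemma~\ref{lem:perturb}(ii), for small $\tau$, every $V\notin\mathcal U_r$ satisfies
$L_{Q_{r,j}}(V)>1/(26R^2)\ge\beta/12$ for all $j$.

Now let $V=V_M\in\mathcal U_r$, and fix $i$ with $\|\rho_i(M)\|<\kappa$.
Consider a main task with $\sigma_i=-1$ and a nonzero $v=(b,a,Ma)$.
If $b<0$, the origin is misclassified, and the error is at least $1/2$.
If $b\ge0$, let $a'=a-bg_i$, so that $\|a\|\le\|a'\|+5b/4$.
A sample in group $i$ then satisfies
\[
\ip zv=\ip{\rho_i(M)}a-\eta b+\ip\xi{a'}\le\kappa\|a'\|+\ip\xi{a'}-\tfrac38\eta b.
\]
If $a'\ne0$, this is negative with probability at least $1/3$.
If $a'=0$, then $b>0$, and it is always negative.
Hence, $V$ has error at least $\beta/3$ on this task.
For every $j\ne i$, the environment $Q_{r,j}$ draws such a task with probability $1/4$, so $L_{Q_{r,j}}(V)\ge\beta/12$.

Thus, (c) holds with $\gamma=\beta/12$, and $\varepsilon^*(t,n)\ge\beta/24$.
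Averaging the two lower bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
(i) Corollary~\ref{cor:linear} and Theorem~\ref{thm:lower} differ only by the term $kD/t$, which is always at most $k\Delta$.
If $t\ge2^kD$, then $\psi\ge k\log2$, and this term is at most $2\Delta$.
If $t<2^kD$, then $\Delta^{1/K}\ge1/2$.
In that case, $t\ge nD$ implies that $kD/t\le2(k/n)\Delta^{1/K}$, while $n\le3k$ implies that the lower bound is already a constant.

(ii) Let $\delta=\min\{\varepsilon,(n\varepsilon/k)^K\}$, so that $\varepsilon^K\le\delta\le\varepsilon$.
Up to a factor $C^k$, the expression in~\eqref{eq:tasks} equals $(D/\delta)\log(1/\delta)$.
Since $\varepsilon^*$ is nonincreasing in $t$, Theorem~\ref{thm:lower} shows that $t>D$ is necessary when $\varepsilon$ is below an absolute constant.
For such $t$, our two bounds give an absolute constant $C_0>1$ such that $\Delta\le C_0^{-k}\delta$ is sufficient and $\Delta\le C_0^k\delta$ is necessary.
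The sufficient condition holds once $t/D\ge s\log(es)$ with $s=2C_0^k/\delta$.
The necessary condition says that $t/D\ge C_0^{-k}\psi/\delta$, and this also implies that $\log(1/\delta)\le(1+k\log C_0)\psi$.
Both thresholds for $t$ are therefore within a factor $C^k$ of $(D/\delta)\log(1/\delta)$.
\end{proof}

\section{Bound for Improper Meta Learners}\label{app:improper}

An improper learner cannot be confined to a list of candidates.
Instead, we mask $q$ independent bits, each of which is needed to predict some of the labels in the new task.

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
Let $0<\eta<1/4$ and
\[
\beta=\min\Bigl\{1,\ \frac q{4n_0},\ \frac K{9n}\Bigl(\frac qt\Bigr)^{1/K}\Bigr\}.
\]
For $\theta\in\{\pm1\}^q$, the environment $Q_\theta$ draws a task by drawing a mask $g\sim\mathcal G$.
A sample from this task is the origin with label $1$ with probability $1-\beta$.
Otherwise, it is \emph{rare}.
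We then draw $r\in[q]$, $s\in\{\pm1\}$ and a unit vector $\xi\in\R^k$, independently and uniformly, and apply~\eqref{eq:encode} to
\[
z=s\,(o,\ \xi,\ \be_r),\qquad o=-\ip{\xi+\eta(\theta_r-s)\be_1}{g}.
\]
Almost surely $o\ne0$, and the sample is $x=(\xi,\be_r)/o$ with label $y=s\sign o$.
With $M=\eta\theta\be_1^\top$ and $v=(1,g,Mg)$, the origin is classified correctly, and every rare sample satisfies $\ip zv=\eta\ip{\be_1}g>0$.
Hence, $V_M$ realizes $Q_\theta$.

Let $\theta$ be uniform.
Modify the experiment by setting $o=-\ip\xi g$ in each of the $t$ meta-training data sets that has at most $k$ rare samples.
Conditionally on $\theta$, on which samples are rare, and on their triples $(r,s,\xi)$, Lemma~\ref{lem:mask} applies to each of these data sets.
By dominated convergence, the modification changes the probability of a test error by $o(1)$ as $\eta\to0$.

Call a coordinate \emph{exposed} if it is the index $r$ of a rare sample, either in a meta-training data set with at least $K$ rare samples or among the $n_0$ samples of the new task.
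If $X\sim\Bin(n,\beta)$, then $X\mathbf 1\{X\ge K\}\le K\binom XK$.
The expected number of exposed coordinates is thus at most
\[
n_0\beta+tK\binom nK\beta^K\le\frac q4+K\Bigl(\frac e9\Bigr)^Kq\le\frac q2 .
\]

Condition on all masks, on which training samples are rare, on their triples $(r,s,\xi)$, on the exposed coordinates of $\theta$, and on the randomness of the learner.
In the modified experiment, this fixes $\hat y$, while the unexposed coordinates of $\theta$ remain independent and uniform.
Consider the event that the test sample is rare, its index $r$ is unexposed, and $s=\theta_r$.
Overall, this event has probability at least $\beta/4$.
On it, $o=-\ip\xi g$, so $x$ is determined by $(r,\xi,g)$, whereas $s$, and hence $y$, is still uniform.
The classifier therefore errs with conditional probability $1/2$.

The error in the original experiment is thus at least $\beta/8-o(1)$, which exceeds $\beta/9$ for small $\eta$.
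Some $\theta$ attains this average, and the theorem follows.
\end{proof}

\end{document}
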